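\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, times}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cH{{\mathcal H}}
\def\cL{{\mathcal L}}
\def\cM{{\mathcal M}}
\def\cN{{\mathcal N}}
\def\cO{{\mathcal O}}
\def\cR{{\mathcal R}}
\def\Hom{\operatorname{Hom}}
\def\End{\operatorname{End}}
\def\Mat{\operatorname{Mat}}
\def\adj{\operatorname{adj}}

\title{Lyapunov exponents along analytic families\\ of randomly perturbed maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

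\begin{abstract}
We study products of random matrices that are independent given an arbitrary ergodic environment and depend analytically on one parameter. We assume a logarithmic moment bound, and that the sum of the Lyapunov exponents is finite and continuous at a given parameter value. We prove that all exponents are continuous there if and only if the same is true of an explicit noise-free cocycle, built from the commutant of the noise. No density or irreducibility is required. Under these assumptions, the spectrum is therefore continuous if the noise is irreducible, if the environment is periodic, or if the parameter is the amplitude of a mean-zero perturbation of an invertible cocycle. In the last case, sufficiently weak noise of a fixed shape cannot stabilize an equilibrium with a positive exponent. The results are illustrated with stochastic differential equations and Schr\"odinger equations on strips.
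\end{abstract}

\section{Introduction}

Multiplicative noise with zero mean can make an unstable equilibrium stable. This effect goes back to Khasminskii \cite{Kha}, and it has been studied both for differential equations \cite{ACW} and for maps \cite{AMR,HM}. It is governed by the top Lyapunov exponent of the linearized system. One therefore needs to know how the exponents respond to a change in the noise or in another parameter.

For the scalar equation $x_n=(1+\epsilon+\sigma\xi_n)x_{n-1}$, with bounded independent copies $\xi_n$ of a variable of mean zero and variance one, the exponent is
\begin{equation}\label{scalar}
\E\log|1+\epsilon+\sigma\xi|=\epsilon-\frac{\sigma^2}{2}+O(\epsilon^2+|\sigma|^3).
\end{equation}
It depends continuously on small $\sigma$. Thus weak noise can remove a weak instability, but not a strong one. Hitczenko and Medvedev \cite{HM} extended the first half of this observation to nonlinear maps of $\R^d$ whose linear part has spectral radius $1+\epsilon$, with a view to stabilizing periodic orbits. If one linearizes along a periodic, quasiperiodic or chaotic motion, one is led to
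\begin{equation}\label{model}
x_n=\big(A(\theta_n)+\sigma B(\theta_n,\xi_n)\big)x_{n-1}+q_n(x_{n-1}),
\end{equation}
where $(\theta_n)$ is a stationary ergodic environment, $(\xi_n)$ is independent noise, and $q_n(x)=O(|x|^2)$.

For \eqref{model} there is no formula like \eqref{scalar}, and continuity is a real issue. Arbitrarily small deterministic perturbations can destroy a positive exponent \cite{Boc}. Jumps occur even when the matrices depend linearly on one parameter \cite{DGK}. Randomness is known to prevent jumps in three situations.

First, Young \cite{You} and Ledrappier and Young \cite{LY} proved that the exponents converge as the noise vanishes, provided that it has a suitably bounded density. Froyland, Gonz\'alez-Tokman and Quas \cite{FGQ} treated noninvertible matrices with uniform noise. Second, the top exponent is continuous at a cocycle that has no invariant subbundle of slower growth. This is due to Furstenberg and Kifer \cite{FK} and Hennion \cite{Hen}; see \cite{Kif,CDK2,BNM} for versions with an environment. The hypothesis concerns the limiting cocycle, and it fails at $\sigma=0$ whenever $A$ has two distinct exponents. Third, for compactly supported i.i.d.\ invertible matrices with no environment, all exponents are continuous, by the theorems of Bocker-Neto and Viana \cite{BV} and of Avila, Eskin and Viana \cite{AEV}.

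We give a necessary and sufficient condition for continuity along any analytic one-parameter family $M(\theta,\xi;t)$, in any ergodic environment. We assume only a logarithmic moment bound and that $\E\log|\det M|$, the sum of the exponents, is finite and continuous at the parameter value in question. We attach to the family a cocycle that does not involve the noise, its \emph{deterministic part}. Theorem~\ref{main} states that the spectrum of the family is continuous if and only if the spectrum of its deterministic part is. In this sense, every jump is inherited from a system without noise.

The criterion is often easy to check. Under the same assumptions, it yields continuity of all exponents in the following cases.
\begin{itemize}
\item The noise is irreducible for generic values of the parameter. It may degenerate or vanish at the limiting value. For $d=2$, it suffices that the noise is not a scalar factor (Corollary~\ref{cases}).
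\item The family is $A+\sigma B$, with $A$ invertible and $B$ of mean zero (Theorem~\ref{zero}). The noise may be discrete and may act in a single direction, and the limiting amplitude is arbitrary.
\end{itemize}
It follows that the second half of the scalar observation also holds for \eqref{model} (Theorem~\ref{nostab}). We also obtain a positive answer to a question of J.~You, recorded in \cite{CDK1}, on the stability of the exponent of a quasiperiodic Schr\"odinger operator under a small i.i.d.\ potential. It holds for every ergodic background and every nonconstant single-site law with logarithmic moments (Example~\ref{strip}).

The theorem does not contain \cite{LY} or \cite{AEV}, which allow perturbations that are not analytic, and it gives no modulus of continuity. In our generality, the restriction to analytic curves cannot be removed (Example~\ref{sharp}).

The proof conjugates the family by powers of the parameter until the Furstenberg--Kifer argument applies. This procedure is modeled on Langton's algorithm for degenerating vector bundles \cite{Lan} and on Ribet's lemma \cite{Rib}. Rescaling by powers of the noise amplitude is also familiar from small-noise expansions \cite{PW}. If the procedure does not stop, it produces an invariant subbundle given by a formal power series. The main step is to show that this series converges, for which we use Kempf's theorem on unstable vectors \cite{Kem}.

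Section~\ref{sec.cont} states and proves the criterion. Section~\ref{sec.stab} applies it to mean-zero noise and stabilization. Section~\ref{sec.ex} contains examples.

\section{Continuity of the spectrum}\label{sec.cont}

Let $T$ be an invertible ergodic measure-preserving map of a standard probability space $\Omega$. Let $\xi_1,\xi_2,\dots$ be independent copies of a random element $\xi$ of a standard Borel space, independent of $\theta\in\Omega$. A \emph{cocycle} is a measurable complex $d\times d$ matrix $M(\theta,\xi)$. Put
$$
\Phi_n=M(T^{n-1}\theta,\xi_n)\cdots M(\theta,\xi_1),\qquad \Delta=\E\log|\det M|.
$$
The cocycle is \emph{integrable} if $\E\log^+\|M\|<\infty$ and $\Delta>-\infty$. Then $\E\log^+\|M^{-1}\|<\infty$, and the Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_d$ satisfy
\begin{equation}\label{exps}
\lambda_1+\dots+\lambda_k=\inf_n\frac1n\E\log\|\wedge^k\Phi_n\|,\qquad \lambda_1+\dots+\lambda_d=\Delta.
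\end{equation}

A \emph{bundle} is a measurable family of subspaces $L(\theta)$ that does not depend on the noise. It is \emph{invariant} if $M(\theta,\xi)L(\theta)\subset L(T\theta)$ almost surely. We use three standard facts without further comment (see \cite{Arn,FK,Hen}). The exponents of $M$ are those on an invariant bundle together with those on the quotient. Integrable cocycles related by a measurable change of frame have the same exponents. A measurable function that is monotone along $T$, such as the dimension of an invariant bundle, is constant almost everywhere.

We place the parameter value of interest at $t=0$ and fix a sequence of complex numbers $t_j\to0$. Finitely many $t_j$ may always be discarded.

\begin{df}\label{def}
An \emph{analytic family} is a measurable map $(\theta,\xi)\mapsto M(\theta,\xi;\cdot)$ into the Banach space of matrix functions holomorphic in a nonrandom disc $|t|<\delta$ and continuous on its closure, such that
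$$
\E\log^+\max_{|t|\le\delta}\|M(\theta,\xi;t)\|<\infty.
$$
It is \emph{admissible} if $\Delta(t_j)\to\Delta(0)>-\infty$. It is \emph{continuous} if $\lambda_i(t_j)\to\lambda_i(0)$ for every $i$.
\end{df}

By \eqref{exps}, admissibility is necessary for convergence to a finite spectrum. We now define the deterministic part of an admissible family.

Let $K$ be the field of germs of meromorphic functions at $0$, and let $\widehat K=\C((t))$ be the field of formal Laurent series. Choose a sequence of measurable functions of $\theta$ whose values form a dense subset $\Sigma(\theta)$ of the support of the law of $M(\theta,\xi;\cdot)$ given $\theta$, with $\det F(0)\ne0$ for $F\in\Sigma(\theta)$. Taylor coefficients are continuous functionals. Hence, for any polynomial $p$ in the matrix entries with coefficients in $\widehat K$,
\begin{equation}\label{closed}
p(M(\theta,\xi))=0\ \text{ for a.e.\ }\xi\quad\Longleftrightarrow\quad p(F)=0\ \text{ for all }F\in\Sigma(\theta).
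\end{equation}

The \emph{noise group} $N(\theta)\subset GL_d(K)$ is generated by the matrices
$$
(F_n\cdots F_1)^{-1}(F_n'\cdots F_1'),\qquad n\ge1,\quad F_i,F_i'\in\Sigma(T^{i-1}\theta).
$$
Its $K$-linear span is the \emph{noise algebra} $\cA(\theta)$. By \eqref{closed}, this is the smallest algebra that almost surely contains $\Phi_n^{-1}\Phi_n'$ for all $n$, where the two products use independent noises. In particular, it does not depend on the choice of $\Sigma$. For $F\in\Sigma(\theta)$,
\begin{equation}\label{normal}
F^{-1}N(T\theta)F\subset N(\theta).
\end{equation}
So $\dim\cA$ is constant and $F\cA(\theta)F^{-1}=\cA(T\theta)$.

Let $\cR(\theta)$ be the radical of $\cA(\theta)$, let $V_i=\cR^iK^d$, and set
$$
\cB(\theta)=\bigoplus_{i\ge0}\End_{\cA(\theta)}(V_i/V_{i+1}).
$$
If $\cA$ is semisimple, $\cB$ is simply its commutant. Conjugation by $F\in\Sigma(\theta)$ maps $\cB(\theta)$ onto $\cB(T\theta)$. This map does not depend on $F$, because $F^{-1}F'\in\cA(\theta)$. Each summand of $\cB$ is a quotient of two subspaces of $\Mat_d(K)$ that are invariant under conjugation. By Lemma~\ref{sub} below, these subspaces can be evaluated at every $t$ in a nonrandom disc. For $t=0$ and $t=t_j$ we obtain an integrable cocycle $\cB(t)$ that does not depend on the noise. We call it the \emph{deterministic part} of $M$.

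\begin{thm}\label{main}
An admissible analytic family is continuous if and only if the Lyapunov exponents of $\cB(t_j)$ converge to those of $\cB(0)$.
\end{thm}

\begin{cor}\label{cases}
An admissible analytic family is continuous in each of the following cases.
\begin{itemize}
\item[(a)] $\cB$ is commutative. This holds if the noise is irreducible, that is, if $\cA=\Mat_d(K)$.
\item[(b)] $d=2$ and $\cA$ contains a nonscalar matrix.
\item[(c)] $\Omega$ is finite.
\end{itemize}
\end{cor}

\begin{rem}
All objects below are measurable in $\theta$. They are obtained by linear algebra from countably many measurable data, or by the measurable selection theorem. Here $K$ and $\widehat K$ carry the Borel structure given by the Laurent coefficients.
\end{rem}

The first two lemmas allow us to split a family into pieces.

\begin{lem}\label{sub}
Let $M$ be admissible, and let $\cL(\theta)\subset K^d$ be a measurable family of $K$-subspaces with $M\cL(\theta)=\cL(T\theta)$ almost surely.
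\begin{itemize}
\item[(a)] On a nonrandom disc there is a holomorphic family of subspaces $L(\theta;t)\subset\C^d$, invariant under $M(t)$, whose germs of meromorphic sections form $\cL(\theta)$.
\item[(b)] In suitable holomorphic frames, the actions of $M$ on $L$ and on $\C^d/L$ are admissible analytic families $M_1$ and $M_2$.
\item[(c)] Suppose that $M'$ is admissible and $M'X(\theta)=X(T\theta)M$ for a measurable $X(\theta)\in GL_d(K)$. Then $M$ and $M'$ have the same exponents at $0$ and at $t_j$ for large $j$.
\end{itemize}
\end{lem}

\begin{proof}
(a) For some $\delta>0$, the Pl\"ucker coordinates of $\cL(\theta)$ are meromorphic in $|t|<\delta$ for a set of $\theta$ of positive measure. Almost every orbit visits this set, and $\cL(\theta)=\Phi_n^{-1}\cL(T^n\theta)$. So the same is true for almost every $\theta$. A meromorphic map from a disc to a Grassmannian is holomorphic. Invariance extends from a neighborhood of $0$ by the identity theorem.

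(b) Shrink the disc and rescale $t$, so that $L$ is holomorphic near the closed unit disc. Let $r=\dim L$ and
$$
\cM(\theta)=\{f\in H^2(\C^d): f(t)\in L(\theta;t)\text{ for all }|t|<1\}.
$$
This closed subspace of the Hardy space is invariant under multiplication by $t$. By the Beurling--Lax--Halmos theorem \cite{Hal}, $\cM=\Theta H^2(\C^{r'})$, where $\Theta$ is a bounded holomorphic matrix that is isometric almost everywhere on the circle. Its columns can be any orthonormal basis of $\cM\ominus t\cM$, so we can choose it measurably. The boundary values give $r'\le r$. Since $\cM$ contains a holomorphic frame of $L$, the matrix $\Theta(t)$ maps onto $L(t)$ for every $|t|<1$. Thus $r'=r$ and $\Theta$ is a frame.

Now $M\cM(\theta)\subset\cM(T\theta)$. Hence $M\Theta(\theta)=\Theta(T\theta)M_1$, where $M_1$ is holomorphic and $\sup\|M_1\|\le\sup\|M\|$. So $M_1$ is an analytic family on any smaller disc. The same argument, applied to the transpose of $M$ and the annihilator of $L$, gives $M_2$.

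At $t=0$ or $t_j$ we have $\log|\det M_1\det M_2|=\log|\det M|+f\circ T-f$ for a measurable $f$. This coboundary has an integrable positive part, so it is integrable with mean zero. Thus $\Delta_1+\Delta_2=\Delta$. Fatou's lemma gives $\limsup\Delta_i(t_j)\le\Delta_i(0)$ for $i=1,2$. The sum converges to a finite limit, so both families are admissible.

(c) As in (a), $X$ extends meromorphically to a nonrandom disc. Let $t_*$ be $0$ or $t_j$, and put $\tau=t-t_*$. Let $\Lambda$ be the module of germs of holomorphic vectors at $t_*$, and let $\Lambda'=X^{-1}\Lambda$. The family $M$ preserves both modules. It acts on $\Lambda/\tau\Lambda$ as $M(t_*)$ and on $\Lambda'/\tau\Lambda'$ as $M'(t_*)$. The images of $\Lambda\cap\tau^a\Lambda'$ and of $\tau^{-a}\Lambda\cap\Lambda'$, for $a\in\Z$, are invariant filtrations of these two spaces. The Smith normal form of $X$ shows that multiplication by $\tau^{-a}$ identifies their $a$th graded pieces. Hence the exponents agree.
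\end{proof}

Tensor products, exterior powers and adjugates of admissible families are admissible.

\begin{lem}\label{serre}
Let $M$ and $M'$ be admissible.
\begin{itemize}
\item[(a)] $\limsup_j\sum_{i\le k}\lambda_i(t_j)\le\sum_{i\le k}\lambda_i(0)$ for every $k$.
\item[(b)] In Lemma~\ref{sub}(b), $M$ is continuous if and only if $M_1$ and $M_2$ are.
\item[(c)] $M\otimes M'$ is continuous if and only if $M$ and $M'$ are.
\end{itemize}
\end{lem}

\begin{proof}
Part (a) follows from \eqref{exps} and Fatou's lemma. Together with admissibility, it shows that the spectra at $t_j$ are bounded and that each limit point is majorized by the spectrum at $0$. Put $S(t)=\sum_i\lambda_i(t)^2$. By strict convexity, $\limsup S(t_j)\le S(0)$, and $S(t_j)\to S(0)$ exactly when $M$ is continuous. Parts (b) and (c) now follow from $S_M=S_{M_1}+S_{M_2}$ and $S_{M\otimes M'}=d'S_M+dS_{M'}+2\Delta\Delta'$.
\end{proof}

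The next lemma is the theorem of Furstenberg and Kifer \cite{FK,Kif}, in the form that we need. For an integrable cocycle with top exponent $\lambda$, define the \emph{slow bundle}
$$
L(\theta)=\Big\{x:\ \lim_n\frac1n\log|\Phi_nx|<\lambda\ \text{ for almost every noise sequence}\Big\}.
$$

\begin{lem}\label{slow}
\begin{itemize}
\item[(a)] The slow bundle is the largest invariant bundle with top exponent less than $\lambda$. The quotient by it has top exponent $\lambda$ and zero slow bundle.
\item[(b)] If $Y$ is admissible and $Y(0)$ has zero slow bundle, then $\lambda_1(t_j)\to\lambda_1(0)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $Z$ be the random Oseledets subspace of vectors with exponent less than $\lambda$. Then $L(\theta)$ is the kernel of the Hermitian form $\E[\operatorname{dist}(x,Z)^2\mid\theta]$, so it is measurable. It is invariant by Fubini's theorem. Its top exponent is less than $\lambda$ because $L\subset Z$ almost surely, and it clearly contains every invariant bundle with this property. A nonzero slow bundle in the quotient would lift to a larger such bundle.

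(b) By Scheff\'e's lemma, $\log|\det Y(t_j)|\to\log|\det Y(0)|$ in $L^1$. Hence $\log^+\|Y(t_j)^{\pm1}\|$ is uniformly integrable, and
\begin{equation}\label{ui}
\E\sup_{|x|=1}\big|\log|Y(t_j)x|-\log|Y(0)x|\big|\to0.
\end{equation}
Consider the Markov chain $(T^n\theta,[\Phi_nx])$ on the product of $\Omega$ and projective space. For the parameter $t_j$, choose a stationary measure $\nu_j$ whose marginal on $\Omega$ is the given one. Measures with this marginal form a compact metrizable set, when tested against bounded functions that are measurable in $\theta$ and continuous in $[x]$ \cite[Chapter~1]{Arn}. Any limit point $\nu$ of $(\nu_j)$ is stationary for $Y(0)$. Along the corresponding subsequence, \eqref{ui} gives
$$
\lambda_1(t_j)\ge\int\E_\xi\log|Y(t_j)x|\,d\nu_j\longrightarrow\int\E_\xi\log|Y(0)x|\,d\nu,\qquad |x|=1.
$$
The last integral is the mean of $\lim n^{-1}\log|\Phi_nx|$ at $t=0$. By the random ergodic theorem, this limit is almost surely a function of $(\theta,[x])$ alone. It equals $\lambda_1(0)$ with positive probability for each $x$, since the slow bundle is zero. So the integral is $\lambda_1(0)$. Lemma~\ref{serre}(a) gives the opposite inequality.
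\end{proof}

We next rescale a family so that its slow bundle extends formally in $t$. Write $\cO=\C[[t]]$.

\begin{lem}\label{langton}
Every admissible family of size $m$ is conjugate over $K$ to an admissible family $Y$ with the following property. If $L$ is the slow bundle of $Y(0)$, there is a formal series
$$
h(\theta;t)=\sum_{i\ge1}h_i(\theta)t^i,\qquad h_i(\theta)\in\Hom(L(\theta),L(\theta)^\perp),
$$
whose graph in $\cO^m$ is invariant under $Y$.
\end{lem}

\begin{proof}
Normalize the disc to have radius one. Denote the given family by $Y_0$, the slow bundle of $Y_0(0)$ by $L_0$, and the orthogonal projection onto it by $\Pi_0$. Put $D_0=(I-\Pi_0)+t\Pi_0$ and $Y_1=D_0(T\theta)Y_0D_0(\theta)^{-1}$. In the splitting $L_0^\perp\oplus L_0$,
$$
Y_0=\begin{pmatrix}a&tb\\ c&e\end{pmatrix},\qquad Y_1=\begin{pmatrix}a&b\\ tc&e\end{pmatrix},
$$
with holomorphic blocks. The matrix $D_0$ is unitary on the circle, so $Y_1$ has the same maximal norm as $Y_0$. It also has the same determinant. Hence it is admissible.

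The cocycles $Y_0(0)$ and $Y_1(0)$ have the same exponents. The bundle $L_0^\perp$ is invariant under $Y_1(0)$, which acts on it as the quotient of $Y_0(0)$ by $L_0$. By Lemma~\ref{slow}(a), the slow bundle $L_1$ of $Y_1(0)$ meets $L_0^\perp$ trivially. Thus $\Pi_0:L_1\to L_0$ is injective.

Iterate to obtain $Y_n,L_n,\Pi_n,D_n$. The dimension of $L_n$ is eventually a constant $r$. Discard the earlier steps and put $Y=Y_0$. Then every map $\Pi_n:L_{n+1}\to L_n$ is bijective. Define
$$
\Lambda_n=(tD_0^{-1})\cdots(tD_{n-1}^{-1})\,\cO^m,\qquad\text{where } tD_i^{-1}=t(I-\Pi_i)+\Pi_i.
$$
These modules decrease with $n$, and they are invariant under $Y$ because $Y_n$ is holomorphic. The module $\Lambda_n$ contains $t^n\cO^m$. Taking determinants shows that it has codimension $n(m-r)$ in $\cO^m$. Its set of values at $t=0$ is the image of $\Pi_0\cdots\Pi_{n-1}$, which is $L_0$. Therefore $\Lambda_n$ contains the graph of a series $h^{(n)}$ without constant term. Comparing codimensions gives
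$$
\Lambda_n=\operatorname{graph}h^{(n)}+t^n\cO^m.
$$
This identity determines $h^{(n)}$ modulo $t^n$, and $\Lambda_{n+1}\subset\Lambda_n$ gives $h^{(n+1)}\equiv h^{(n)}$ modulo $t^n$. The limit $h$ has graph $\bigcap_n\Lambda_n$, which is invariant.
\end{proof}

The main step is to show that $h$ converges when the noise acts on everything that the family acts on. We use two results that hold in characteristic zero.
\begin{itemize}
\item Tensor products of finite-dimensional semisimple representations of any group are semisimple (Chevalley \cite{Che}).
\item Let $SL_u$ act rationally on a vector space over an algebraically closed field. If all invariant homogeneous polynomials of positive degree vanish at a vector $v\ne0$, then the stabilizer of $v$ lies in a proper parabolic subgroup (Kempf \cite[Corollary~3.5]{Kem}).
\end{itemize}

Let $\widetilde M$ be the admissible family $\varphi\mapsto M\varphi\adj M=(\det M)M\varphi M^{-1}$ on $\Mat_d$. Let $\widetilde M_\cA$ be its restriction to $\cA$, as in Lemma~\ref{sub}(b).

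\begin{lem}\label{key}
If $M$ is admissible and $\cA(\theta)$ is isomorphic to $\Mat_u(K)$, then $\widetilde M_\cA$ is continuous.
\end{lem}

\begin{proof}
It suffices to show that the top exponent of $\wedge^k\widetilde M_\cA$ converges, for each $k$. Apply Lemma~\ref{langton} to this family to obtain $Y$, $L$ and $h$. By Lemma~\ref{sub}(c), we may work with $Y$. By Lemma~\ref{slow}(b), we may assume that $L\ne0$.

Put $W=\widehat K^m$, and let $\cL(\theta)\subset W$ be the span of the graph of $h$. The elements of $\Sigma(\theta)$ and $N(\theta)$ act on $W$. By \eqref{closed}, each $F\in\Sigma(\theta)$ maps $\cL(\theta)$ onto $\cL(T\theta)$, so $N(\theta)$ preserves $\cL(\theta)$. Define
$$
\cH(\theta)=\Hom_{N(\theta)}(\cL,W/\cL),\qquad \cH'(\theta)=\Hom_{N(\theta)}(W/\cL,\cL)\subset\End W.
$$
Conjugation by $F$ on these spaces does not depend on $F$. By \eqref{normal}, it maps them injectively into the corresponding spaces at $T\theta$. Hence their dimensions are constant and the maps are bijective. We call these maps \emph{transport}. By \eqref{closed}, transport is also conjugation by $Y(\theta,\xi)$, for almost every $\xi$.

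We first show that $\cH=0$. Suppose otherwise.

\emph{Step 1: transport is expanding.} Let $\cH_\cO$ be the $\cO$-module of elements of $\cH$ that map $\cL\cap\cO^m$ into $\cO^m/(\cL\cap\cO^m)$. Evaluation at $t=0$ identifies $\cH_\cO/t\cH_\cO$ with a nonzero bundle $H\subset\Hom(L,\C^m/L)$. Since $Y\in GL_m(\cO)$ almost surely, transport maps $\cH_\cO(\theta)$ onto $\cH_\cO(T\theta)$. It induces on $H$ the integrable cocycle
$$
C(\theta)\varphi=Q\varphi R^{-1},
$$
where $R$ and $Q$ are the actions of $Y(\theta,\xi;0)$ on $L$ and on $\C^m/L$. The left side does not depend on $\xi$.

Let $0\ne\varphi\in H(\theta)$, and choose $x\in L(\theta)$ with $\varphi x\ne0$. The $n$-step products satisfy
$$
(C_n\varphi)(R_nx)=Q_n(\varphi x).
$$
By Lemma~\ref{slow}(a), the right side grows at the rate $\lambda=\lambda_1(Y(0))$ with positive probability, while $R_nx$ grows at a rate less than $\lambda$. Hence $C_n\varphi$ grows exponentially. So all exponents of $C$ are positive, and the same is true of $C^{\otimes p}$ for every $p\ge1$. By Poincar\'e recurrence, $H^{\otimes p}$ has no nonzero invariant measurable section.

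\emph{Step 2: there is an invariant section.} Choose algebra isomorphisms $\cA(\theta)\cong\Mat_u(K)$ measurably, and let $\rho=\wedge^k\operatorname{Ad}$, a representation of $GL_u$. By the Skolem--Noether theorem, there is a measurable $U(\theta)\in GL_m(K)$ such that each $F\in\Sigma(\theta)$ acts on $W$ as a scalar multiple of
$$
U(T\theta)\rho(g_F)U(\theta)^{-1},\qquad g_F\in GL_u(K).
$$
An element $\gamma\in N(\theta)$ acts as a scalar multiple of $U(\theta)\rho(g_\gamma)U(\theta)^{-1}$, where $g_\gamma$ is its image in $\Mat_u(K)$. The matrices $g_\gamma$ span $\Mat_u(K)$. They therefore form a group that is irreducible over every extension of $K$.

By Chevalley's theorem, $\End W$ is a semisimple $N(\theta)$-module. Hence the trace pairing identifies $\cH$ with the dual of $\cH'$. In particular, there is a nonzero $\psi\in\cH'(\theta)$.

Let $SL_u$ act on $m\times m$ matrices by conjugation through $\rho$. Over the algebraic closure of $\widehat K$, rescale each $g_\gamma$ to have determinant one. The resulting matrices fix $U^{-1}\psi U$ and have no common proper nonzero invariant subspace. By Kempf's theorem, some invariant homogeneous polynomial $P$ of degree $p\ge1$ does not vanish at $U^{-1}\psi U$. We may take $P$ from a fixed finite set of generators with complex coefficients. So a single $P$ works for a set of $\theta$ of positive measure.

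The polynomial $\psi\mapsto P(U(\theta)^{-1}\psi U(\theta))$ on $\cH'(\theta)$ is a symmetric tensor $s(\theta)\in\cH(\theta)^{\otimes p}$. The invariance of $P$ shows that transport takes $s(\theta)$ to $s(T\theta)$. Thus $s\ne0$ almost everywhere. Let $v(\theta)$ be the largest integer with $s\in t^v\cH_\cO^{\otimes p}$. Then $v(T\theta)=v(\theta)$, and the value of $t^{-v}s$ at $t=0$ is a nonzero invariant section of $H^{\otimes p}$. This contradicts Step~1. Hence $\cH=0$.

\emph{Step 3: the series converges.} Write the action of $\gamma\in N(\theta)$ in the splitting $L^\perp\oplus L$ as $\left(\begin{smallmatrix}a&b\\ c&e\end{smallmatrix}\right)$, with entries in $K$. Invariance of $\cL$ means that
\begin{equation}\label{riccati}
ah+b=h(ch+e).
\end{equation}
In these coordinates, $\gamma$ acts on $\cL$ as $ch+e$ and on $W/\cL$ as $a-hc$.

Suppose that some entry of $h$ is transcendental over $K$. Then the field generated over $K$ by the entries has a nonzero $K$-derivation $\partial$. Applying it to \eqref{riccati} gives
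$$
(a-hc)\,\partial h=\partial h\,(ch+e)\qquad\text{for all }\gamma.
$$
So $0\ne\partial h\in\cH$, which is impossible. Thus the entries of $h$ are algebraic over $K$, and they converge by Puiseux's theorem.

The graph of $h$ is therefore an invariant family of $K$-subspaces. Let $Y'$ be the admissible quotient family given by Lemma~\ref{sub}(b). Then $Y'(0)$ is conjugate to the quotient of $Y(0)$ by its slow bundle. By Lemma~\ref{slow},
$$
\lambda_1(Y(t_j))\ge\lambda_1(Y'(t_j))\longrightarrow\lambda_1(Y'(0))=\lambda_1(Y(0)).
$$
Lemma~\ref{serre}(a) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Multiplication by a scalar admissible family, such as $\det M$, shifts all exponents by a convergent sequence. It does not affect continuity. Up to this factor, $\cB$ is a direct sum of subquotients of $\widetilde M$. So Lemmas~\ref{sub} and~\ref{serre} apply to it.

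By these lemmas, we can treat each $V_i/V_{i+1}$ separately. Its noise algebra is a quotient of $\cA/\cR$. We may therefore assume that $\cA$ is semisimple.

Every finite extension of $K$ is obtained by adjoining a root of $t$, and $\cA$ is split by an extension of degree bounded in terms of $d$. After a substitution $t=s^e$ with a nonrandom integer $e$, we may thus assume that $\cA$ is a product of full matrix algebras. We replace $t_j$ by any of its $e$th roots. The exponents of $M$ and $\cB$ do not change.

Conjugation by $F\in\Sigma(\theta)$ maps the minimal central idempotents of $\cA(\theta)$ to those of $\cA(T\theta)$, independently of $F$. Extend the environment by an ordering of these idempotents, and take an ergodic component of this finite extension. Again the exponents do not change. Now $M$ and $\cB$ split into corresponding direct summands. So we may assume that $\cA\cong\Mat_u(K)$.

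In this case, multiplication is an isomorphism $\cA\otimes_K\cB\to\Mat_d(K)$. Hence $\widetilde M_\cA\otimes\widetilde M_\cB$ is conjugate over $K$ to $(\det M)\widetilde M$, where $\widetilde M_\cB$ is the restriction of $\widetilde M$ to $\cB$. The family $\widetilde M$ is the tensor product of $M$ and the transpose of $\adj M$, and the latter has exponents $\Delta-\lambda_i$. By Lemmas~\ref{sub}(c) and~\ref{serre}(c), $M$ is continuous if and only if both $\widetilde M_\cA$ and $\widetilde M_\cB$ are. The first is continuous by Lemma~\ref{key}. The second is the deterministic part multiplied by $\det M$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cases}]
In case (a), the reductions above leave a one-dimensional $\cB$, whose exponent is zero. In case (b), either $\cR\ne0$ and the spaces $V_i/V_{i+1}$ are lines, or $\cA$ is semisimple and nonscalar. Either way $\cB$ is commutative. In case (c), the exponents of $\cB(t)$ are determined by the eigenvalues of one monodromy matrix, which is invertible at $t=0$ and depends continuously on $t$.
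\end{proof}

\section{Stabilization}\label{sec.stab}

We return to \eqref{model}, with $\theta_n=T^{n-1}\theta$ and real matrices. Assume that
\begin{equation}\label{AB}
\E\log^+\|A^{\pm1}\|<\infty,\qquad \E\log^+\|B\|<\infty,\qquad \E[B(\theta,\xi)\mid\theta]=0,
\end{equation}
where the conditional mean is assumed to exist. Let $\lambda_i(\sigma)$ be the exponents of $A+\sigma B$, and let $\Delta(\sigma)=\E\log|\det(A+\sigma B)|$.

\begin{thm}\label{zero}
Assume \eqref{AB}. Then all the functions $\lambda_i(\sigma)$ are continuous at every $\sigma_0\in\R$ at which $\Delta$ is finite and continuous.
\end{thm}

\begin{rem}
The condition on $\Delta$ holds when $\|A^{-1}B\|\le1$ and $|\sigma_0|<1$. It holds for every $\sigma_0$ when $B$ is Gaussian given $\theta$, with any covariance. Indeed, $\det(I+\sigma A^{-1}B)$ is then a polynomial of degree at most $d$ in $d^2$ standard normal variables, equal to $1$ at the origin. The $L^2$ norms of such polynomials are bounded below. By the Carbery--Wright inequality \cite{CW}, the negative parts of the logarithms of their moduli are uniformly integrable.
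\end{rem}

We prove a slightly more general statement, which also covers white noise.

\begin{lem}\label{first}
Let $M(\theta,\xi;\sigma)$ be an analytic family on a disc centered at $0$, such that $M(\theta,\xi;0)=A(\theta)$ is invertible and does not depend on $\xi$. Put $G=A^{-1}\partial_\sigma M|_{\sigma=0}$. Let $\mathcal G(\theta)$ be the unital complex algebra generated by the differences of matrices in the support of $G$ given $\theta$. Suppose that almost surely
\begin{equation}\label{gen}
A(\theta)^{-1}M(\theta,\xi;\sigma)\in\mathcal G(\theta)\qquad\text{for all }\sigma.
\end{equation}
If $\sigma_j\to\sigma_0$ in the open disc and $\Delta(\sigma_j)\to\Delta(\sigma_0)>-\infty$, then all exponents converge.
\end{lem}

\begin{proof}
Put $t=\sigma-\sigma_0$, and choose $\Sigma(\theta)$ using the whole disc. Let $A_n=A(T^{n-1}\theta)\cdots A(\theta)$. Let $\cN(\theta)$ be the complex algebra generated by $A_n^{-1}\mathcal G(T^n\theta)A_n$ for $n\ge0$. By \eqref{gen}, $A_n^{-1}\Phi_n\in\cN\otimes K$. Hence $\cA\subset\cN\otimes K$.

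Conversely, let $\Phi$ and $\Phi'$ be products of length $n+1$ that differ only in the last factor. As $\sigma\to0$,
$$
\sigma^{-1}(\Phi^{-1}\Phi'-I)\longrightarrow A_n^{-1}(G'-G)A_n.
$$
Thus the algebra spanned by $N(\theta)$ over the meromorphic functions on the disc contains functions holomorphic at $\sigma=0$ whose values there span $\cN$. Its dimension is at least $\dim\cN$. Linear independence of meromorphic functions can be tested on their germs at any point. So $\cA=\cN\otimes K$.

It follows that the spaces $V_i$ and $\cB$ do not depend on $\sigma$. Since $A^{-1}M\in\cA$, the family acts on $\cB$ as conjugation by $A$. So the deterministic part does not depend on $\sigma$, and Theorem~\ref{main} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{zero}]
Here $G=A^{-1}B$ has conditional mean zero. So $0$ lies in the affine hull of its support, and $G\in\mathcal G(\theta)$ almost surely. This gives \eqref{gen}.
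\end{proof}

Now suppose that the maps $q_n$ in \eqref{model} are measurable and satisfy
\begin{equation}\label{quad}
|q_n(x)|\le C_1|x|^2\quad\text{for }|x|\le\delta,
\end{equation}
with nonrandom positive $C_1$ and $\delta$. As in \cite{Kha,HM}, the origin is \emph{stable in probability} in the environment $\theta$ if, for every $\varepsilon>0$,
$$
\P\Big(\sup_n|x_n|>\varepsilon\ \Big|\ \theta\Big)\to0\quad\text{as the nonrandom initial point }x_0\to0.
$$

\begin{thm}\label{nostab}
Assume \eqref{AB} and \eqref{quad}. Suppose that $\lambda_1(0)>0$ and that $\Delta$ is continuous at $0$. Then there is $\sigma_*>0$, depending only on the linear part $(A,B)$, such that for each $|\sigma|<\sigma_*$ the origin of \eqref{model} is not stable in probability, for almost every $\theta$.
\end{thm}

\begin{proof}
By Theorem~\ref{zero}, the linear part is integrable and $\lambda=\lambda_1(\sigma)>0$ for all small $\sigma$. The rest is the usual comparison with a growing linear solution.

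Extend the noise to negative times, and let $\Phi(n,i)$ be the linear propagator from time $i$ to time $n$. Put $\eta=\lambda/4$. The multiplicative ergodic theorem \cite[Chapters~3 and~4]{Arn} gives a stationary ergodic sequence $\Gamma_n\ge1$ with $\Gamma_{n\pm1}\le e^\eta\Gamma_n$ such that, for $i\le n$,
$$
\|\Phi(n,i)\|\le\Gamma_ne^{(\lambda+\eta)(n-i)},\qquad |w|\le\Gamma_ne^{-(\lambda-\eta)(n-i)}|\Phi(n,i)w|.
$$
Here $w$ is any vector in the top Oseledets space at time $i$.

By Fubini's theorem, there is a nonrandom unit vector $y_0$ whose component in the top space is almost surely nonzero. This component eventually dominates $y_n=\Phi(n,0)y_0$. Hence $n^{-1}\log|y_n|\to\lambda$ and, for all large $n$,
\begin{equation}\label{back}
|y_i|\le2\Gamma_ne^{-(\lambda-\eta)(n-i)}|y_n|,\qquad 0\le i\le n.
\end{equation}
Fix $\kappa$ with $p=\P(\Gamma_0\le\kappa)>0$. Call $n$ \emph{good} if \eqref{back} holds and $\Gamma_n\le\kappa$. The good times have density $p$.

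Let $n$ be good, let $x_0=sy_0$ with $s>0$, and put $r=s|y_n|$. We claim that if $r\le r_0$, for a small nonrandom $r_0$, then
\begin{equation}\label{error}
|x_l-sy_l|\le\frac r2e^{-(\lambda-\eta)(n-l)},\qquad 0\le l\le n.
\end{equation}
If this holds for all indices $i<l$, then $|x_i|\le3\kappa re^{-(\lambda-\eta)(n-i)}\le\delta$. Therefore
$$
|x_l-sy_l|\le C_1\sum_{i<l}\|\Phi(l,i+1)\||x_i|^2\le9C_1\kappa^3r^2e^{-(2\lambda-3\eta)(n-l)}\sum_{k\ge1}e^{-(\lambda-3\eta)k}.
$$
This proves \eqref{error} by induction. In particular, $|x_n|\ge r/2$.

Thus $\sup_n|x_n|>r_0/6$ whenever $-\log s$ lies in the interval $\log(|y_n|/r_0)+[0,1]$ for some good $n$. By \eqref{back}, there is a nonrandom $l_0$ such that good times at least $l_0$ apart give disjoint intervals. So the union of these intervals has lower density at least $p/(l_0\lambda)$ in $[0,\infty)$. By Fatou's lemma, for almost every $\theta$,
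$$
\limsup_{s\to0}\P\Big(\sup_n|x_n|>r_0/6\ \Big|\ \theta\Big)\ge\frac{p}{l_0\lambda}>0.\qedhere
$$
\end{proof}

\section{Examples}\label{sec.ex}

\subsection{Continuous spectra}

\begin{ex}[White noise]
Let $(T_s)$ be a measurable ergodic flow on $\Omega$, and let $A,B_1,\dots,B_k$ be bounded measurable real matrices. Consider the It\^o equation
$$
dx=A(T_s\theta)x\,ds+\sigma\sum_lB_l(T_s\theta)x\,dW_l.
$$
All its Lyapunov exponents are continuous functions of $\sigma\in\R$, however degenerate the noise is.

To see this, choose $\tau>0$ for which $T_\tau$ is ergodic \cite{PS}, and let $\xi_n$ be the Brownian increments over the $n$th interval of length $\tau$. Let $\Psi_s$ be the propagator at $\sigma=0$, and put $C_l(s)=\Psi_s^{-1}B_l(T_s\theta)\Psi_s$. The time-$\tau$ map is $\Psi_\tau\sum_{n\ge0}\sigma^nI_n$. Here $I_n$ is the $n$-fold iterated It\^o integral of $\sum_lC_l\,dW_l$, and its $L^2$ norm is at most $c^{n+1}/\sqrt{n!}$. So the time-$\tau$ map is an analytic family on every disc. The matrix $G=I_1$ is Gaussian given $\theta$, and its support is the span of the essential values of the $C_l$ on $[0,\tau]$. Hence \eqref{gen} holds. By Liouville's formula, $\Delta(\sigma)$ is a polynomial in real $\sigma$. Lemma~\ref{first} applies.
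\end{ex}

\begin{ex}[Schr\"odinger equation on a strip]\label{strip}
Let $J$ be the adjacency matrix of a path with $m$ vertices. Consider
$$
\psi_{n+1}+\psi_{n-1}+\big(J+V(\theta_n)+\sigma\xi_n\big)\psi_n=E\psi_n,\qquad\psi_n\in\C^m,
$$
where $V$ and $\xi$ are real diagonal matrices with $\E\log^+\|V\|+\E\log^+\|\xi\|<\infty$. Assume that the support of $\xi$ contains two matrices that differ only in the first entry. For instance, one may take Bernoulli noise on one edge of the strip and no noise elsewhere. Then all $2m$ exponents are continuous along every analytic curve $(E(t),\sigma(t))$ with $\sigma\not\equiv0$.

The transfer matrices have determinant one, so by Corollary~\ref{cases}(a) it suffices to show that $\cA=\Mat_{2m}(K)$. Set every $\xi_n$ equal to the first of the two matrices, and identify $K^{2m}$ with the space of solutions. Let $\ell_n(\psi)$ be the first entry of $\psi_n$. Let $u_n$ be the solution with $\psi_n=0$ and $\psi_{n+1}=e_1$. Changing $\xi_n$ to the second matrix shows that $\cA$ contains $u_n\otimes\ell_n$, for each $n\ge1$. Since $\ell_{n\pm1}(u_n)=\pm1$, it contains all the matrices $u_n\otimes\ell_{n'}$. A solution that vanishes on the first row vanishes identically, row by row, so the $\ell_n$ span the dual space. The Wronskian of $u_n$ and $\psi$ is $\ell_n(\psi)$, so the $u_n$ span as well.

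In particular, each exponent is continuous in $E$ for fixed $\sigma\ne0$, and it converges to its unperturbed value as $\sigma\to0$ for fixed $E$. For $m=1$ and quasiperiodic $V$, the latter statement answers the question in \cite{CDK1}.
\end{ex}

\subsection{The role of the assumptions}

\begin{ex}\label{sharp}
Damanik, Gan and Kr\"uger \cite{DGK} constructed a limit-periodic potential, with $m=1$, whose exponent $\lambda_1(E,0)$ is discontinuous at some real $E_0$. So the condition on $\cB$ in Theorem~\ref{main} is not automatic. Viewing $E-E_0$ as the amplitude of a constant perturbation, we also see that the mean-zero assumption in Theorem~\ref{zero} cannot be dropped.

Now add Bernoulli noise as in Example~\ref{strip}. By upper semicontinuity, there are $c>0$, $E_k\to E_0$ and $s_k>0$ such that
$$
\lambda_1(E_k,\sigma)\le\lambda_1(E_0,0)-c\qquad\text{for }|\sigma|\le s_k.
$$
Thus $\lambda_1$ is not jointly continuous at $(E_0,0)$, although the noise is irreducible whenever $\sigma\ne0$. Choose a $C^\infty$ function $\sigma(E)\ge0$ that vanishes only at $E_0$ and satisfies $\sigma(E_k)\le s_k$. The exponent is discontinuous along this curve. So continuity under generically irreducible noise extends neither to two parameters nor to smooth curves.
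\end{ex}

\begin{ex}
The threshold $\sigma_*$ in Theorem~\ref{nostab} is not uniform over the noises with $\|A^{-1}B\|\le1$. Let $T\theta=\theta+1$ on the $2$-adic integers, and let $v(\theta)$ be the $2$-adic valuation. Put
$$
X(\theta)=\begin{pmatrix}1&1\\0&(1+v(\theta))^{-1}\end{pmatrix},\quad D=\begin{pmatrix}2&0\\0&1/2\end{pmatrix},\quad A(\theta)=2^{-3/4}X(T\theta)DX(\theta)^{-1}.
$$
Then $\lambda_1(0)=\frac14\log2$. Let $\xi=\pm1$ with equal probabilities, and take
$$
B_k=\xi\,\mathbf 1_{\{v(\theta)=k\}}\,A(\theta)\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad\sigma_k=\frac1{k+1}.
$$
In the frame $X$, the perturbation $\sigma_kB_k$ inserts, once every $n=2^{k+1}$ steps, one of the matrices
$$
R_+=\begin{pmatrix}0&-1\\1&2\end{pmatrix},\qquad R_-=\begin{pmatrix}2&1\\-1&0\end{pmatrix}.
$$
We have $\|R_\pm\|\le3$ and $\|D^nR_+D^n\|\le3$. So a block $D^nRD^nR'$ has norm at most $9$ with probability $1/2$, and at most $9\cdot4^n$ in any case. Hence
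$$
\lambda_1(A+\sigma_kB_k)\le-\frac14\log2+\frac{\log3}{n},
$$
which is negative for $k\ge2$. Arbitrarily weak mean-zero noise can thus overcome a fixed instability if its shape is tuned to its amplitude. By Theorem~\ref{nostab}, none of these shapes does so at all sufficiently small amplitudes.
\end{ex}

\begin{thebibliography}{99}

\bibitem{AMR} J.~Appleby, X.~Mao, and A.~Rodkina, \emph{On stochastic stabilization of difference equations}, Discrete Contin. Dyn. Syst. \textbf{15} (2006), 843--857.

\bibitem{Arn} L.~Arnold, \emph{Random dynamical systems}, Springer, 1998.

\bibitem{ACW} L.~Arnold, H.~Crauel, and V.~Wihstutz, \emph{Stabilization of linear systems by noise}, SIAM J. Control Optim. \textbf{21} (1983), 451--461.

\bibitem{AEV} A.~Avila, A.~Eskin, and M.~Viana, \emph{Continuity of the Lyapunov exponents of random matrix products}, arXiv:2305.06009.

\bibitem{BNM} P.G.~Barrientos, I.~Nisoli, and D.~Malicet, \emph{(co)Quasi-irreducible and (co)expanding random maps}, arXiv:2608.18372.

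\bibitem{Boc} J.~Bochi, \emph{Genericity of zero Lyapunov exponents}, Ergodic Theory Dynam. Systems \textbf{22} (2002), 1667--1696.

\bibitem{BV} C.~Bocker-Neto and M.~Viana, \emph{Continuity of Lyapunov exponents for random two-dimensional matrices}, Ergodic Theory Dynam. Systems \textbf{37} (2017), 1413--1442.

\bibitem{CDK1} A.~Cai, P.~Duarte, and S.~Klein, \emph{Mixed random-quasiperiodic cocycles}, arXiv:2109.09544.

\bibitem{CDK2} A.~Cai, P.~Duarte, and S.~Klein, \emph{Furstenberg theory of mixed random-quasiperiodic cocycles}, arXiv:2201.04745.

\bibitem{CW} A.~Carbery and J.~Wright, \emph{Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$}, Math. Res. Lett. \textbf{8} (2001), 233--248.

\bibitem{Che} C.~Chevalley, \emph{Th\'eorie des groupes de Lie, Tome III}, Hermann, 1955.

\bibitem{DGK} D.~Damanik, Z.~Gan, and H.~Kr\"uger, \emph{Limit-periodic Schr\"odinger operators with a discontinuous Lyapunov exponent}, J. Funct. Anal. \textbf{279} (2020), 108565.

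\bibitem{FGQ} G.~Froyland, C.~Gonz\'alez-Tokman, and A.~Quas, \emph{Stochastic stability of Lyapunov exponents and Oseledets splittings for semi-invertible matrix cocycles}, Comm. Pure Appl. Math. \textbf{68} (2015), 2052--2081.

\bibitem{FK} H.~Furstenberg and Y.~Kifer, \emph{Random matrix products and measures on projective spaces}, Israel J. Math. \textbf{46} (1983), 12--32.

\bibitem{Hal} P.R.~Halmos, \emph{Shifts on Hilbert spaces}, J. Reine Angew. Math. \textbf{208} (1961), 102--112.

\bibitem{Hen} H.~Hennion, \emph{Loi des grands nombres et perturbations pour des produits r\'eductibles de matrices al\'eatoires ind\'ependantes}, Z. Wahrsch. Verw. Gebiete \textbf{67} (1984), 265--278.

\bibitem{HM} P.~Hitczenko and G.S.~Medvedev, \emph{Stability of equilibria of randomly perturbed maps}, arXiv:1503.05979.

\bibitem{Kem} G.R.~Kempf, \emph{Instability in invariant theory}, Ann. of Math. \textbf{108} (1978), 299--316.

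\bibitem{Kha} R.~Khasminskii, \emph{Stochastic stability of differential equations}, 2nd ed., Springer, 2012.

\bibitem{Kif} Y.~Kifer, \emph{Ergodic theory of random transformations}, Birkh\"auser, 1986.

\bibitem{Lan} S.G.~Langton, \emph{Valuative criteria for families of vector bundles on algebraic varieties}, Ann. of Math. \textbf{101} (1975), 88--110.

\bibitem{LY} F.~Ledrappier and L.-S.~Young, \emph{Stability of Lyapunov exponents}, Ergodic Theory Dynam. Systems \textbf{11} (1991), 469--484.

\bibitem{PW} M.A.~Pinsky and V.~Wihstutz, \emph{Lyapunov exponents of nilpotent It\^o systems}, Stochastics \textbf{25} (1988), 43--57.

\bibitem{PS} C.~Pugh and M.~Shub, \emph{Ergodic elements of ergodic actions}, Compositio Math. \textbf{23} (1971), 115--122.

\bibitem{Rib} K.A.~Ribet, \emph{A modular construction of unramified $p$-extensions of $\mathbb Q(\mu_p)$}, Invent. Math. \textbf{34} (1976), 151--162.

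\bibitem{You} L.-S.~Young, \emph{Random perturbations of matrix cocycles}, Ergodic Theory Dynam. Systems \textbf{6} (1986), 627--637.

\end{thebibliography}

\end{document}
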